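# ALMOST SURE CONVERGENCE THEOREMS FOR W-MAPPINGS OF STATIONARY NONEXPANSIVE MAPPINGS ALONG POLYNOMIALS AND PRIMES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the W-mapping generated by a stationary sequence of nonexpansive mappings on a separable Hilbert space when its weights tend to one. The weights differ from one only at the values of an increasing integer polynomial or only at the primes, and the coefficients they induce on this set are nonincreasing with sum one. If there is a bounded stationary orbit, for instance a common fixed point, we prove that $Wx$ converges strongly almost surely. A version with a random point $x$ in $L^p$, $p>1$, is a nonlinear extension of the pointwise ergodic theorems of Bourgain and Wierdl.

2020 *Mathematics Subject Classification.* Primary 47H25; Secondary 47H09, 37A30, 37A44.

*Key words and phrases.* W-mapping, nonexpansive mapping, Hilbert space, pointwise ergodic theorem, polynomial sequence, prime numbers.

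## 1. Introduction

Let $T_1,T_2,\dots$ be nonexpansive, that is, $1$-Lipschitzian, mappings on a real Hilbert space $H$, and let $\gamma_1,\gamma_2,\dots\in[0,1]$. The *W-mapping* generated by these data is given by the nested expression

$$Wx=(1-\gamma_1)x+\gamma_1T_1\Big((1-\gamma_2)x+\gamma_2T_2\big((1-\gamma_3)x+\cdots\big)\Big);\tag{1}$$

see [14, 18]. Iemoto and Takahashi [9] used its truncations in a hybrid steepest descent method, assuming that the weights stay away from $0$ and $1$. Sulaver [16] recently removed this assumption from a viscosity scheme. In both papers the convergence is produced by an outer iteration. It can also be produced by letting the weights tend to one. If all $T_j$ equal one mapping with a fixed point, this gives Browder's theorem [4] for equal weights and Wittmann's theorem [22] for harmonic weights.

When the $T_j$ are linear, (1) becomes

$$Wx=\sum_{j=1}^\infty\pi_jT_1\cdots T_{j-1}x,\qquad \pi_j=\gamma_1\cdots\gamma_{j-1}(1-\gamma_j),\tag{2}$$

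provided that $\sum_j\pi_j=1$. Every probability vector $(\pi_j)$ arises in this way. For a stationary sequence $\{T_j\}$, the W-mapping is therefore a nonlinear form of an arbitrary weighted ergodic average. Bourgain [3] and Wierdl [20] proved that ergodic averages of $L^p$ functions, $p>1$, converge almost everywhere along polynomials and along the primes, respectively. We ask whether these theorems survive for W-mappings. For the squares and equal weights, the question is whether the W-mapping generated by

$$T_1T_2T_3,\quad T_4\cdots T_8,\quad T_9\cdots T_{15},\quad\dots$$

and $\gamma,\gamma,\dots$ converges almost surely as $\gamma\to1$.

The earlier pointwise theorems closest to this question concern consecutive times. Beck and Schwartz [2] treated stationary linear contractions. Krengel [11] showed that the Cesàro means of a nonlinear operator may diverge pointwise, whereas Wittmann [21] proved almost everywhere convergence of a recursively defined mean for certain order preserving operators. Karlsson and Margulis [10] and Gouëzel and Karlsson [7] described the direction of escape of $T_1\cdots T_nx$ for stationary nonexpansive mappings. We know of no pointwise theorem for nonlinear mappings along polynomials or primes.

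We answer the question affirmatively for increasing integer polynomials and for the primes. We assume that $H$ is separable and that there is a stationary orbit $z$ with $x-z\in L^p$ for some $p>1$. The convergence is uniform over all weights for which $(\pi_j)$ is a probability vector carried by the sequence and nonincreasing along it (Theorem 4.1). No common fixed point, compactness, mixing or averagedness is required.

The division into major and minor arcs follows Bourgain [3]. The separation of small and large scales, with a Rademacher–Menshov argument for the former, is the one used in [13]. The new difficulty is that the Fourier transform cannot be applied to (1). We work instead with inner products of pairs of orbits, whose near monotonicity is familiar from nonlinear ergodic theory [1]. On the minor arcs we combine a one-sided inequality for these inner products with the positivity of the sparse weight (Lemma 3.2). On the major arcs we prove a multi-frequency estimate that needs only their bounded variation (Lemma 3.3).

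## 2. Preliminaries

Throughout, $H$ is a separable real Hilbert space and $F(T)$ is the set of fixed points of $T$. We use the following standard facts; see [17]. If $T$ is a nonexpansive self-mapping of a nonempty bounded closed convex subset of a Hilbert space, then $F(T)$ is nonempty, closed and convex. It contains every weak cluster point of a sequence $\{x_n\}$ with $x_n-Tx_n\to0$. Also,

$$\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle\quad\text{for all }x,y\in H.\tag{3}$$

We put $e(t)=e^{2\pi it}$ and write $\operatorname{den}\theta$ for the reduced denominator of $\theta\in\mathbb Q/\mathbb Z$. Intervals are sets of consecutive integers, and $X\ll Y$ means $X=O(Y)$.

Let $\sigma$ be an invertible measure preserving transformation of a probability space $(\Omega,\mathbb P)$. Let $\{T_\omega\}$ be a family of nonexpansive mappings on $H$ which is *measurable*, in the sense that $\omega\mapsto T_\omega x$ is measurable for each $x$. A *stationary orbit* is a measurable $z:\Omega\to H$ such that

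$$z(\omega)=T_\omega z(\sigma\omega)\quad\text{almost surely.}$$

A common fixed point is an example. A bounded stationary orbit also exists if all $T_\omega$ leave one nonempty bounded closed convex set $C$ invariant. Indeed, $g\mapsto T_\omega g(\sigma\omega)$ is then a nonexpansive self-mapping of the set of $C$-valued elements of $L^2(\Omega;H)$.

Fix a stationary orbit $z$ and a measurable $f:\Omega\to H$. Write $T_j=T_{\sigma^j\omega}$, $f_j=f(\sigma^j\omega)$ and $z_j=z(\sigma^j\omega)$. For $\gamma=(\gamma_j)\subset[0,1]$, put $V_jy=\gamma_jT_jy+(1-\gamma_j)f_j$ and

$$W_\gamma f(\omega)=\lim_{n\to\infty}V_1V_2\cdots V_nz_{n+1}.$$

The $n$th term differs from the preceding one by at most $\pi_n\|f_n-z_n\|$, so the limit exists if these numbers are summable. Suppose that $\sum_j\pi_j=1$, which means that $\gamma_1\cdots\gamma_n\to0$. If $f\equiv x$ and $z$ is bounded, we may replace $z_{n+1}$ by $x$, and $W_\gamma f$ is the point $Wx$ in (1). If $T_\omega=I$ and $z=0$, then $W_\gamma f=\sum_j\pi_jf\circ\sigma^j$.

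Let $w=(w_j)_{j\ge1}$ be nonnegative and put $\widehat w_M(\xi)=\sum_{j\le M}w_je(-j\xi)$. We call $w$ *arithmetic* if there are $\kappa>0$ and $c:\mathbb Q/\mathbb Z\to\mathbb C$ with $c(0)=1$ such that:

(A1) $|c(\theta)|\ll(\operatorname{den}\theta)^{-\kappa}$;

(A2) for every $A>0$, we have $\widehat w_M(\theta)=c(\theta)M+O(M(\log M)^{-A})$ uniformly for $\operatorname{den}\theta\le(\log M)^A$;

(A3) for every $A>0$ there is $B>0$ such that $\widehat w_M(\xi)=O(M(\log M)^{-A})$ uniformly for those $\xi$ whose distance from every $\theta$ with $\operatorname{den}\theta\le(\log M)^B$ exceeds $(\log M)^B/M$.

Then $|c(\theta)|\le1$ and $c(-\theta)=\overline{c(\theta)}$. Define the real sequences

$$w^Q(j)=\sum_{\operatorname{den}\theta\le Q}c(\theta)e(\theta j),\qquad \rho_q(j)=\sum_{\operatorname{den}\theta\mid q}c(\theta)e(\theta j).$$

We have $|w^Q|\le Q^2$. By (A2), $\rho_q(j)$ is the limit of $(q/M)\sum_{i\le M,\ i\equiv j\ (q)}w_i$. Hence $\rho_q$ is $q$-periodic with mean one, and $0\le\rho_q\le q$.

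We say that $\gamma$ is *$(w,\delta)$-admissible* if $\sum_j\pi_j=1$ and $\pi_j=b_jw_j$ for some numbers $\delta\ge b_1\ge b_2\ge\cdots\ge0$. Such weights exist for every $\delta>0$.

**Lemma 2.1.** *Let $w$ be arithmetic and let $A,D>0$. Uniformly for $1\le Q\le(\log M)^D$, intervals $J\subset[1,M]$ and $\xi\in\mathbb R$,*

$$\sum_{j\in J}w_j=\#J+O\Big(\frac M{(\log M)^A}\Big),\qquad \Big|\sum_{j\in J}(w_j-w^Q(j))e(-j\xi)\Big|\ll\frac{\#J}{Q^{\kappa}}+\frac M{(\log M)^A}.$$

*Proof.* Conditions (A2) and (A3) remain valid for $\widehat w_{M'}$, uniformly in $M'\le M$, with main term $c(\theta)M'$, the same error terms and a larger $B$. This is trivial for $M'\le M(\log M)^{-A}$, because $\widehat w_{M'}(0)\ll M'$. For larger $M'$, apply (A2) at $M'$ with $A+1$ in place of $A$, and replace $B$ by $A+B$ in (A3). The first assertion follows.

Take $B\ge A+2D$ for which this form of (A3) holds, and put $Q'=(\log M)^B$. If $\xi$ is as in (A3), the contribution of $w$ is acceptable, and that of $w^Q$ is $O(Q^2M/Q')$.

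Otherwise $\xi=\theta+\beta$ with $\operatorname{den}\theta\le Q'$ and $|\beta|\le Q'/M$. Partial summation and (A2), with $A+B$ in place of $A$, give

$$\sum_{j\in J}w_je(-j\xi)=c(\theta)\sum_{j\in J}e(-j\beta)+O(M(\log M)^{-A}).$$

The frequencies of $w^Q$ other than $\theta$ are at distance $\gg1/(QQ')$ from $\xi$, so together they contribute $O(Q^3Q')$. The main term cancels if $\operatorname{den}\theta\le Q$. If $\operatorname{den}\theta>Q$, it is $O(Q^{-\kappa}\#J)$ by (A1). □

Let $T_j$, $j\in\mathbb Z$, be nonexpansive with $T_j0=0$. An *orbit ending at $m$* is a sequence $(y_j)_{j\le m}$ with $\|y_m\|\le1$ and $y_j=T_jy_{j+1}$ for $j<m$.

**Lemma 2.2.** *Let $y,y'$ be orbits. On their common domain, $\|y_j\|$ is nondecreasing and $\langle y_j,y_j'\rangle$ has total variation at most $3$. Moreover, for $i\le j$,*

$$2\big(\langle y_j,y_j'\rangle-\langle y_i,y_i'\rangle\big)\le(\|y_j\|^2-\|y_i\|^2)+(\|y_j'\|^2-\|y_i'\|^2).\tag{4}$$

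*Proof.* We have $2\langle y_j,y_j'\rangle=\|y_j\|^2+\|y_j'\|^2-\|y_j-y_j'\|^2$. The three squares are nondecreasing in $j$ and are bounded by $1$, $1$ and $4$. □

## 3. Main theorems

In this section we prove the convergence theorem for an arbitrary arithmetic $w$ and bounded $f-z$. We first normalize the data. Replace $T_\omega y$ by $T_\omega(y+z(\sigma\omega))-z(\omega)$ and $f$ by $f-z$, rescale, and discard an invariant null set. We may then assume that

$$z=0,\qquad T_\omega0=0,\qquad\|f\|\le1.$$

For a real sequence $v$, put

$$R_M[v](\omega)=\sup_y\Big|\frac1M\sum_{j=1}^Mv(j)\langle f_j,y_j\rangle\Big|,$$

where $y$ runs over all orbits ending at $M$. This function is measurable, since $y_M$ may be restricted to a countable dense subset of the unit ball.

We estimate $R_M[v]$ by duality. Let $\mathcal M\subset\mathbb N$. A *configuration with scales in $\mathcal M$* consists of nonexpansive mappings $T_j$ fixing $0$, a finite set $E\subset\mathbb Z$ and, for each $\alpha\in E$, a scale $M_\alpha\in\mathcal M$ and an orbit $y^\alpha$ ending at $\alpha+M_\alpha$. Put $\nu_\alpha=M_\alpha^{-1}1_{(\alpha,\alpha+M_\alpha]}$. Let $\mathcal N(v,\mathcal M)$ be the least constant such that every configuration satisfies

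$$\sum_{j\in\mathbb Z}\Big\|\sum_{\alpha\in E}\nu_\alpha(j)v(j-\alpha)y_j^\alpha\Big\|^2\le\mathcal N(v,\mathcal M)^2\,\#E.\tag{5}$$

Terms with $\nu_\alpha(j)=0$ are omitted. The first lemma is a form of Calderón's transference [6].

**Lemma 3.1.** *For $\eta>0$, we have $\mathbb P\big(\sup_{M\in\mathcal M}R_M[v]>\eta\big)\le2\eta^{-2}\mathcal N(v,\mathcal M)^2$.*

*Proof.* We may assume that $\mathcal M$ is finite. Fix $\omega$ and $n$. Let $E$ be the set of $\alpha\in[1,n]$ for which some scale $M_\alpha\in\mathcal M$ and some orbit $y^\alpha$ satisfy $\sum_j\nu_\alpha(j)v(j-\alpha)\langle f_j,y_j^\alpha\rangle>\eta$. Summing over $\alpha\in E$ and using the Schwarz inequality and (5), we get

$$\eta\,\#E\le(n+\max\mathcal M)^{1/2}\,\mathcal N(v,\mathcal M)\,(\#E)^{1/2}.$$

The same holds with $-f$ in place of $f$. Thus at most $2\eta^{-2}\mathcal N(v,\mathcal M)^2(n+\max\mathcal M)$ integers $\alpha\in[1,n]$ satisfy $\max_{M\in\mathcal M}R_M[v](\sigma^\alpha\omega)>\eta$. Integrate over $\omega$, divide by $n$ and let $n\to\infty$. □

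For $M\ge3$, let $Q(M)$ be the least power of $2$ that is at least $(\log M)^{1/\kappa}$.

**Lemma 3.2.** *If $w$ is arithmetic, then $\mathcal N(w-w^{Q(M)},\{M\})\ll1/\log M$.*

*Proof.* We may assume that $M$ is large. Put $Q=Q(M)$, $L=\lceil MQ^{-4}(\log M)^{-2}\rceil$ and $k=w-w^Q$. In this proof, $w$, $w^Q$ and $k$ are set equal to zero outside $[1,M]$. By Lemma 2.1, every interval $J$ with $\#J\le2L$ satisfies

$$\sum_{j\in J}w(j)\ll L,\qquad\sup_\xi\Big|\sum_{j\in J}k(j)e(-j\xi)\Big|\ll\frac L{\log M}.\tag{6}$$

Take a configuration and put $G_j(\alpha,\beta)=\langle y_j^\alpha,y_j^\beta\rangle$. We have to show that

$$\mathcal E:=\sum_j\sum_{\alpha,\beta\in E}k(j-\alpha)k(j-\beta)G_j(\alpha,\beta)\ll\frac{M^2}{(\log M)^2}\,\#E.$$

Partition $\mathbb Z$ into blocks of $L$ consecutive integers, and let $\bar j$ be the left endpoint of the block containing $j$. Let $\overline{\mathcal E}$ be the same sum with $G_{\bar j}$ in place of $G_j$.

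We first estimate $\overline{\mathcal E}$. Call two blocks $I,I'$ linked if $I-I'$ meets $[1,M]$. Each block occurs in $O(M/L)$ linked pairs. For $j\in I$ the vector $y^\alpha_{\bar j}$ does not depend on $j$. So Plancherel's theorem and (6), with $J=I-I'$, give

$$\sum_{j\in I}\Big\|\sum_{\alpha\in E\cap I'}k(j-\alpha)y_{\bar j}^\alpha\Big\|^2\ll\frac{L^2}{(\log M)^2}\,\#(E\cap I').$$

Applying the Schwarz inequality to the sum over $I'$ and then summing over $I$, we obtain $\overline{\mathcal E}\ll M^2(\log M)^{-2}\#E$.

We next bound $\mathcal E-\overline{\mathcal E}$ from above. Write

$$k(j-\alpha)k(j-\beta)=w(j-\alpha)w(j-\beta)+r_j(\alpha,\beta),$$

and put $\Delta_j^\alpha=\|y_j^\alpha\|^2-\|y_{\bar j}^\alpha\|^2\ge0$. Since $w\ge0$, we may use the one-sided inequality (4). It shows that the first term contributes at most

$$\sum_{\alpha\in E}\sum_jw(j-\alpha)\Delta_j^\alpha\sum_{\beta\in E}w(j-\beta)\ll ML\,\#E.$$

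Here the sum over $\beta$ is $O(M)$, the sum of $w(j-\alpha)$ over a block is $O(L)$, and the maxima of $\Delta_j^\alpha$ over the blocks add up to at most one.

Since $|w^Q|\le Q^2$, the sum of $|r_j(\alpha,\beta)|$ over a block is $O(Q^4L)$. Also, $r_j(\alpha,\beta)=0$ unless $|\alpha-\beta|<M$ and both orbits are defined at $j$. By Lemma 2.2, the oscillations of $G_j(\alpha,\beta)$ over the blocks add up to at most $3$. So the second term contributes $O(Q^4LM\,\#E)$. The choice of $L$ gives the assertion. □

**Lemma 3.3.** *Let $Q\ge2$ be an integer and let $v(j)=\sum_{\theta\in\Theta}d(\theta)e(\theta j)$ be real, where $\operatorname{den}\theta\le Q$ and $|d(\theta)|\le\varepsilon$ for all $\theta\in\Theta$. Suppose that $\min\mathcal M\ge Q^6$ and that consecutive elements of $\mathcal M$ have ratio at least $2$. Then*

$$\mathcal N(v,\mathcal M)^2\ll\varepsilon^2(\log Q)^3$$

*with an absolute constant.*

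*Proof.* We may take $\varepsilon=1$, and we complexify $H$. The set $\Theta$ has at most $Q^2$ elements, and they are $Q^{-2}$-separated. Hence every sum of $e((\theta-\theta')j)$ over an interval has modulus at most $Q^2/2$ when $\theta\ne\theta'$.

Define $D_\alpha:H\to\ell^2(\Theta;H)$ by $D_\alpha x=(d(\theta)e(-\theta\alpha)x)_{\theta\in\Theta}$. Then $D_\alpha^*D_\beta$ is multiplication by a scalar $K(\alpha-\beta)$ of modulus at most $Q^2$. Let $I$ be an interval with $\#I\ge Q^4$. The matrix $\big(\sum_{\alpha\in I}e((\theta-\theta')\alpha)\big)_{\theta,\theta'}$ has absolute row sums at most $2\#I$. Therefore

$$\Big\|\sum_{\alpha\in I}D_\alpha x_\alpha\Big\|^2\le2\#I\sum_{\alpha\in I}\|x_\alpha\|^2,\qquad\sum_{\alpha\in I}\|D_\alpha^*Z\|^2\le2\#I\,\|Z\|^2.\tag{7}$$

Take a configuration and put $g_j(\alpha,\beta)=\nu_\alpha(j)\nu_\beta(j)\langle y_j^\alpha,y_j^\beta\rangle$. By Lemma 2.2, this function of $j\in\mathbb Z$ has total variation at most $5/(M_\alpha M_\beta)$. It vanishes unless $|\alpha-\beta|<\max\{M_\alpha,M_\beta\}$. Counting each pair from the index with the larger scale, we get, for every nonempty $E'\subset E$,

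$$\sum_j\sum_{\alpha,\beta\in E'}|g_{j+1}(\alpha,\beta)-g_j(\alpha,\beta)|\le\frac{20\,\#E'}{\min_{\alpha\in E'}M_\alpha}.\tag{8}$$

Put

$$Z_j(E')=\sum_{\alpha\in E'}\nu_\alpha(j)D_\alpha y_j^\alpha,\qquad\Sigma(E')=\sum_j\|Z_j(E')\|^2.$$

The left side of (5) equals $\sum_j\sum_{\alpha,\beta}v(j-\alpha)\overline{v(j-\beta)}g_j(\alpha,\beta)$. When the two factors are expanded, the terms with $\theta=\theta'$ give $\Sigma(E)$. The remaining part of their product has sums over intervals bounded by $Q^6/2$. By partial summation and (8), it contributes at most $10\#E$. It therefore suffices to prove that $\Sigma(E)\ll(\log Q)^3\#E$.

*Large scales.* Suppose that $M_\alpha\ge q:=Q!$ for all $\alpha\in E$. The operators $D_\alpha$ are $q$-periodic in $\alpha$, and Parseval's identity modulo $q$ gives

$$\Sigma(E)\le q\sum_j\sum_{r\bmod q}\Big(\sum_{\alpha\equiv r}\nu_\alpha(j)\Big)^2=q\sum_{\alpha\equiv\beta}\sum_j\nu_\alpha(j)\nu_\beta(j)\le6\#E.$$

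Indeed, for each $\beta$ there are at most $3M_\beta/q$ indices $\alpha\equiv\beta$ with $M_\alpha\le M_\beta$ and a nonzero inner sum, and each such sum is at most $1/M_\beta$.

*Separated scales.* We claim that

$$\Sigma(E)\le(n+3)^2\#E\tag{9}$$

if the $M_\alpha$ take at most $2^n$ values and consecutive values have ratio at least $Q^4$. For $n=0$, (7) gives $\Sigma(E)\le2\#E$.

Assume (9) for $n$, put $a=n+3$, and consider a configuration with more than $2^n$ and at most $2^{n+1}$ scales. Split $E$ into $E_1$, which carries the $2^n$ smallest scales, and $E_2$. Let $L$ be the largest scale in $E_1$, so that all scales in $E_2$ are at least $Q^4L$. Put

$$h_j(\alpha)=\|D_\alpha^*Z_j(E_2)\|^2=\sum_{\beta,\beta'\in E_2}K(\alpha-\beta)\overline{K(\alpha-\beta')}\,g_j(\beta,\beta').$$

This expression involves only the orbits of large scale. By (8), there are numbers $\tau_j$, independent of $\alpha$, such that

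$$|h_{j+1}(\alpha)-h_j(\alpha)|\le\tau_j,\qquad\sum_j\tau_j\le20\#E_2/L.$$

Consequently,

$$h^*(\alpha):=\max_{\alpha<j\le\alpha+L}h_j(\alpha)\le\sum_{j=\alpha+1}^{\alpha+L}\Big(\frac{h_j(\alpha)}L+\tau_j\Big).$$

Summing over $\alpha\in\mathbb Z$ and using the second inequality in (7), we obtain

$$\sum_\alpha h^*(\alpha)\le2\Sigma(E_2)+20\#E_2\le(2a+1)^2\#E_2.$$

Since $\nu_\alpha$ is a probability vector on $(\alpha,\alpha+L]$ for $\alpha\in E_1$, and $\|y_j^\alpha\|\le1$, we have

$$\Big|\sum_j\langle Z_j(E_1),Z_j(E_2)\rangle\Big|\le\sum_{\alpha\in E_1}h^*(\alpha)^{1/2}\le(2a+1)(\#E_1\,\#E_2)^{1/2}\le\frac{2a+1}2\,\#E.$$

Hence $\Sigma(E)\le(a^2+2a+1)\#E$, and (9) is proved.

*Conclusion.* At most $Q^2$ elements of $\mathcal M$ lie below $Q!$. They can be divided into $\lceil4\log_2Q\rceil$ classes, to each of which (9) applies with $n=\lceil2\log_2Q\rceil$. The large scales form one more class. If $E$ is partitioned into sets $E_i$ with $\Sigma(E_i)\le a_i^2\#E_i$, the triangle and Schwarz inequalities give $\Sigma(E)\le(\sum_ia_i^2)\#E$. This proves the lemma. □

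Put $q_s=(2^s)!$ for $s\in\mathbb N$.

**Lemma 3.4.** *If $w$ is arithmetic, then almost surely*

$$\lim_{s\to\infty}\limsup_{M\to\infty}R_M[w-\rho_{q_s}]=0.$$

*Proof.* We first restrict $M$ to $\mathcal M=\{m2^n:n\ge2\}$, where $m\in\mathbb N$ is fixed. By Lemmas 3.1 and 3.2,

$$\mathbb P\big(R_M[w-w^{Q(M)}]>(\log M)^{-1/4}\big)\ll(\log M)^{-3/2}.$$

This is summable over $\mathcal M$, so $R_M[w-w^{Q(M)}]\to0$ along $\mathcal M$ almost surely.

For $t>s$, let $v_{s,t}(j)$ be the sum of $c(\theta)e(\theta j)$ over those $\theta$ whose denominator lies in $(2^{t-1},2^t]$ and does not divide $q_s$. By (A1) and Lemmas 3.1 and 3.3,

$$\mathbb P\Big(\sup_{M\in\mathcal M,\ M\ge2^{6t}}R_M[v_{s,t}]>2^{-\kappa t/2}\Big)\ll t^32^{-\kappa t}.$$

This is summable over all pairs $s<t$, so almost surely only finitely many of these events occur. For fixed $s$ and large $M$, we have $Q(M)\ge q_s$ and $M\ge Q(M)^6$, and then

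$$w-\rho_{q_s}=(w-w^{Q(M)})+\sum_{s<t\le\log_2Q(M)}v_{s,t}.$$

Hence, almost surely, the upper limit of $R_M[w-\rho_{q_s}]$ along $\mathcal M$ is at most $\sum_{t>s}2^{-\kappa t/2}$ for all large $s$.

Now fix $m_0$. For each large $M$ there is $M'=m2^n$ with $m_0\le m<2m_0$ and $M'\le M\le(1+1/m_0)M'$. Since $w$ and $\rho_{q_s}$ are nonnegative with mean one,

$$R_M[w-\rho_{q_s}]\le R_{M'}[w-\rho_{q_s}]+2/m_0+o(1)\quad\text{as }M\to\infty.$$

Let $M$, $s$ and $m_0$ tend to infinity, in this order. □

We next construct approximations to the limit. Fix $q\in\mathbb N$. Give $\Omega_q=\Omega\times\mathbb Z/q\mathbb Z$ the product probability, and put $\sigma_q(\omega,r)=(\sigma\omega,r+1)$. Let $\mathcal B$ be the set of $g\in L^2(\Omega_q;H)$ with $\|g\|\le1$ almost everywhere. The formula

$$(\mathcal Tg)(\omega,r)=T_\omega g(\sigma\omega,r+1)$$

defines a nonexpansive self-mapping of $\mathcal B$. Choose $\zeta^q$ minimizing $\int\rho_q(r)\|g(\omega,r)-f(\omega)\|^2$ over the weakly compact convex set $F(\mathcal T)$. Then

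$$\int\rho_q\langle f-\zeta^q,g-\zeta^q\rangle\le0\quad\text{for all }g\in F(\mathcal T).\tag{10}$$

For almost every $\omega$, the points $\zeta_j=\zeta^q(\sigma^j\omega,j)$ lie in the unit ball and satisfy $\zeta_j=T_j\zeta_{j+1}$ for all $j$.

**Lemma 3.5.** *Almost surely,*

$$\limsup_{M\to\infty}\frac1M\sup_{J,y}\sum_{j\in J}w_j\langle f_j-\zeta_j,y_j-\zeta_j\rangle\le4\limsup_{M\to\infty}R_M[w-\rho_q],$$

*where $J$ runs over the intervals in $[1,M]$ and $y$ over the orbits ending at $\max J$.*

*Proof.* For $L\in\mathbb N$, define on $\Omega_q$

$$S_L(\omega,r)=\sup_y\sum_{j=1}^L\rho_q(r+j)\big\langle f_j-\zeta^q(\sigma^j\omega,r+j),\ y_j-\zeta^q(\sigma^j\omega,r+j)\big\rangle,$$

where $y$ runs over the orbits ending at $L$. Taking $y$ along $\zeta^q$ shows that $S_L\ge0$.

Choose $y_L$ measurably so that the sum is within $1$ of the supremum, and put $g=y_L\circ\sigma_q^{-L}\in\mathcal B$. Then $y_j=(\mathcal T^{L-j}g)\circ\sigma_q^j$. With $g_L=L^{-1}\sum_{i=0}^{L-1}\mathcal T^ig$, we obtain

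$$\frac1L\int S_L\le\frac1L+\int\rho_q\langle f-\zeta^q,g_L-\zeta^q\rangle.$$

Averaging the inequalities $\|\mathcal T^{i+1}g-\mathcal Tg_L\|_2^2\le\|\mathcal T^ig-g_L\|_2^2$ over $0\le i<L$ gives $\|g_L-\mathcal Tg_L\|_2^2\le4/L$. So all weak cluster points of $\{g_L\}$ belong to $F(\mathcal T)$, and (10) yields $L^{-1}\int S_L\to0$.

The windows of length $L$ contained in $J$ cover every point of $J$ exactly $L$ times, apart from at most $2L$ points which are covered less often. Therefore

$$\sum_{j\in J}\rho_q(j)\langle f_j-\zeta_j,y_j-\zeta_j\rangle\le\frac1L\sum_{k=0}^{M-1}S_L(\sigma_q^k(\omega,0))+8qL.$$

By Birkhoff's theorem on $\Omega_q$, the right side divided by $M$ converges almost surely. The limit is the value at $(\omega,0)$ of a nonnegative function on $\Omega_q$ with integral $L^{-1}\int S_L$. The infimum over $L$ of these functions vanishes almost everywhere, and $\Omega\times\{0\}$ has positive measure. Thus, for almost every $\omega$, the supremum of the left side over $J$ and $y$ is $o(M)$.

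It remains to replace $\rho_q$ by $w$. We have

$$\langle f_j-\zeta_j,y_j-\zeta_j\rangle=\langle f_j,y_j\rangle-\langle f_j,\zeta_j\rangle-\langle\zeta_j,y_j-\zeta_j\rangle.$$

Multiply by $w_j-\rho_q(j)$ and sum over $J$. Each of the first two terms contributes at most $2\max_{M'\le M}M'R_{M'}[w-\rho_q]$ in modulus. The third term is bounded by $2$ and has total variation at most $4$ by Lemma 2.2. Since $\sum_{j\le M}(w_j-\rho_q(j))=o(M)$, partial summation shows that it contributes $o(M)$, uniformly in $J$ and $y$. □

The main theorem now follows from an argument of the kind used by Shioji and Takahashi [15] and in [9], with Lemmas 3.4 and 3.5 in place of Banach limits.

**Theorem 3.1.** *Let $H$ be a separable real Hilbert space and let $\sigma$ be an invertible measure preserving transformation of a probability space. Let $\{T_\omega\}$ be a measurable family of nonexpansive mappings on $H$ with a stationary orbit $z$, let $f-z\in L^\infty(\Omega;H)$, and let $w$ be arithmetic. Then for almost every $\omega$ there is $u^*(\omega)\in H$ such that*

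$$\lim_{\delta\to0}\ \sup\big\{\|W_\gamma f(\omega)-u^*(\omega)\|:\gamma\text{ is }(w,\delta)\text{-admissible}\big\}=0.$$

*In the normalization of this section, $u^*(\omega)=\lim_{s\to\infty}\zeta^{q_s}(\sigma\omega,1)$.*

*Proof.* Fix $\omega$ for which Lemma 3.4 holds and Lemma 3.5 holds for all $q$. Let $0<\eta<1$. For every sufficiently large $s$, with $\zeta_j=\zeta^{q_s}(\sigma^j\omega,j)$, there is $K_0>0$ such that

$$\sum_{j\in J}w_j\langle f_j-\zeta_j,y_j-\zeta_j\rangle\le\eta^3\sum_{j\le M}w_j+K_0\tag{11}$$

for all $M$, all intervals $J\subset[1,M]$ and all orbits $y$ ending at $\max J$.

Let $\gamma$ be $(w,\delta)$-admissible, and put $\Gamma_j=\gamma_1\cdots\gamma_j$ and $u_j=\lim_nV_j\cdots V_n0$. Then $u_1=W_\gamma f(\omega)$, $\|u_j\|\le1$ and

$$u_j=\gamma_jT_ju_{j+1}+(1-\gamma_j)f_j.$$

From (3) we get

$$\|u_j-\zeta_j\|^2\le\gamma_j\|u_{j+1}-\zeta_{j+1}\|^2+2(1-\gamma_j)\langle f_j-\zeta_j,u_j-\zeta_j\rangle.$$

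Let $N$ be the first index with $\Gamma_N\le\eta$. Iteration gives

$$\|u_1-\zeta_1\|^2\le4\eta+2\sum_{j=1}^N\pi_j\langle f_j-\zeta_j,u_j-\zeta_j\rangle.\tag{12}$$

We have $\sum_{j<N}(1-\gamma_j)=\sum_{j<N}\pi_j/\Gamma_{j-1}\le1/\eta$. Divide $[1,N]$ into intervals from the left, closing an interval as soon as the sum of $1-\gamma_j$ over it exceeds $\eta$. This produces at most $2\eta^{-2}$ intervals $J$, and each satisfies $\sum_{j\in J,\ j<\max J}(1-\gamma_j)\le\eta$.

On each $J$, let $\tilde u$ be the orbit that agrees with $u$ at $\max J$. Since $\|u_j-T_ju_{j+1}\|\le2(1-\gamma_j)$, we have $\|u_j-\tilde u_j\|\le2\eta$ for all $j\le N$. Put $t_j=\langle f_j-\zeta_j,\tilde u_j-\zeta_j\rangle$. Applying (11) to the intervals $J\cap[1,M]$, we obtain

$$\sum_{j\le M}w_jt_j\le2\eta^{-2}\Big(\eta^3\sum_{j\le M}w_j+K_0\Big)\quad\text{for }M\le N.$$

Since $\pi_j=b_jw_j$ with $\delta\ge b_1\ge b_2\ge\cdots\ge0$, partial summation yields

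$$\sum_{j\le N}\pi_jt_j\le2\eta+2\eta^{-2}K_0\delta.$$

Replacing $u_j$ by $\tilde u_j$ changes the sum in (12) by at most $4\eta$. Hence

$$\|W_\gamma f(\omega)-\zeta_1\|^2\le16\eta+4\eta^{-2}K_0\delta\le20\eta\quad\text{if }\delta\le\eta^3/K_0.$$

The nonempty sets $\{W_\gamma f(\omega):\gamma\text{ is }(w,\delta)\text{-admissible}\}$ decrease as $\delta$ decreases, and we have shown that their diameters tend to zero. So their closures have a single common point $u^*(\omega)$. It satisfies $\|u^*(\omega)-\zeta^{q_s}(\sigma\omega,1)\|^2\le20\eta$ for all large $s$, which gives the last assertion. □

## 4. Application

We apply Theorem 3.1 to a sequence $a_1<a_2<\cdots$ of positive integers of one of the following two kinds.

(I) $a_n=a(n)$, where $a$ is a polynomial with integer coefficients, of degree $d\ge1$ and with leading coefficient $\ell$. We put $w_{a_n}=d\ell n^{d-1}$.

(II) $a_n$ is the $n$th prime. We put $w_{a_n}=\log a_n$.

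In both cases $w_j=0$ for all other $j$, and $w_{a_n}$ is positive and nondecreasing in $n$. The next lemma collects classical estimates.

**Lemma 4.1.** *In cases (I) and (II), $w$ is arithmetic.*

*Proof.* In case (I), put $c(\theta)=q^{-1}\sum_{r=1}^qe(-\theta a(r))$, where $q=\operatorname{den}\theta$. Periodicity and partial summation give $\widehat w_M(\theta)=c(\theta)M+O(qM^{1-1/d})$, which implies (A2).

We use Weyl's estimate in the following form [8, Section 4]. Let $g$ be a real polynomial of degree $d$ with leading coefficient $\beta$. If $|\sum_{n\le N}e(g(n))|\ge\varepsilon N$ with $0<\varepsilon<1/2$, then there is a positive integer $k\ll\varepsilon^{-O_d(1)}$ such that $\operatorname{dist}(k\beta,\mathbb Z)\ll\varepsilon^{-O_d(1)}N^{-d}$.

Apply this to $g=-\theta a$, with $N$ a large multiple of $q$. If $|c(\theta)|\ge\varepsilon$, it forces $q\mid k\ell$, so $q\ll\varepsilon^{-O_d(1)}$. This gives (A1).

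If $|\widehat w_M(\xi)|\ge M(\log M)^{-A}$, partial summation gives $N\ll M^{1/d}$ with $|\sum_{n\le N}e(-\xi a(n))|\gg M^{1/d}(\log M)^{-A}$. In particular $N\gg M^{1/d}(\log M)^{-A}$. Weyl's estimate then puts $\xi$ within $(\log M)^B/M$ of a fraction with denominator at most $(\log M)^B$, for a suitable $B$ and all large $M$. This gives (A3).

In case (II), the Siegel–Walfisz theorem gives (A2) with $c(\theta)=\mu(q)/\varphi(q)$, where $q=\operatorname{den}\theta$; see [19, Lemma 3.1]. So (A1) holds with $\kappa=1/2$. Vinogradov's estimate [19, Theorem 3.1] states that

$$|\widehat w_M(\xi)|\ll(Mq^{-1/2}+M^{4/5}+M^{1/2}q^{1/2})(\log M)^4$$

if $|\xi-\theta|\le q^{-2}$ and $q=\operatorname{den}\theta\le M$. For $\xi$ as in (A3), Dirichlet's theorem provides such a $\theta$ with $(\log M)^B<q\le M(\log M)^{-B}$. Hence (A3) holds with $B=2A+8$. □

We say that $\gamma$ is *adapted to $\{a_n\}$* if $\gamma_j=1$ for $j\notin\{a_n\}$ and

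$$\pi_{a_1}\ge\pi_{a_2}\ge\cdots,\qquad\sum_n\pi_{a_n}=1.$$

The equal weights $\gamma_{a_n}=t\in(0,1)$ are adapted. So are the harmonic weights $\gamma_{a_n}=(N-n)/(N-n+1)$ for $n\le N$, for which $\pi_{a_1}=\dots=\pi_{a_N}=1/N$.

**Theorem 4.1.** *Let $H$ be a separable real Hilbert space and let $\sigma$ be an invertible measure preserving transformation of a probability space. Let $\{T_\omega\}$ be a measurable family of nonexpansive mappings on $H$ with a stationary orbit $z$, and let $f-z\in L^p(\Omega;H)$ for some $p>1$. Let $\{a_n\}$ be as in (I) or (II). Then, for almost every $\omega$, the point $W_\gamma f(\omega)$ exists for all $\gamma$ adapted to $\{a_n\}$, and there is $u^*(\omega)\in H$ such that*

$$\lim_{\delta\to0}\ \sup\big\{\|W_\gamma f(\omega)-u^*(\omega)\|:\gamma\text{ is adapted to }\{a_n\},\ \gamma_{a_1}\ge1-\delta\big\}=0.$$

*Proof.* Let $\gamma$ be adapted with $\gamma_{a_1}\ge1-\delta$. Put $b_j=\pi_{a_n}/w_{a_n}$ for $a_{n-1}<j\le a_n$, where $a_0=0$. This sequence is nonincreasing, so $\gamma$ is $(w,\delta/w_{a_1})$-admissible. For bounded $f-z$, the assertion now follows from Lemma 4.1 and Theorem 3.1.

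In general we may assume that $z=0$. The operator

$$\mathcal Ah=\sup_N\frac1N\sum_{n\le N}|h|\circ\sigma^{a_n}$$

is bounded on $L^p$, by [3] in case (I) and by [20] in case (II). A nonincreasing probability vector is a mixture of uniform distributions on initial intervals. Hence $\sum_j\pi_j\|f_j\|\le\mathcal A(\|f\|)<\infty$ almost surely, simultaneously for all adapted $\gamma$, and $W_\gamma f$ exists.

Put $f^k=f1_{\{\|f\|\le k\}}$. Nonexpansiveness gives

$$\|W_\gamma f-W_\gamma f^k\|\le\sum_j\pi_j\|f_j-f_j^k\|\le\mathcal A(\|f-f^k\|).$$

The right side does not depend on $\gamma$. It decreases in $k$ and tends to zero in $L^p$, hence almost surely. So the Cauchy property passes from the $f^k$ to $f$. □

For metric projections the limit can be identified explicitly.

**Theorem 4.2.** *Let $H$, $\sigma$ and $\{a_n\}$ be as in Theorem 4.1, with $\sigma$ ergodic. Let $C_1,C_2,\dots$ be closed convex subsets of $H$ with nonempty intersection $C$. Let $i:\Omega\to\mathbb N$ be measurable and take each value with positive probability. If $T_\omega$ is the metric projection onto $C_{i(\omega)}$ and $f\equiv x$, then the limit in Theorem 4.1 is almost surely the point $P_Cx$ of $C$ nearest to $x$.*

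*Proof.* We take $z\equiv P_Cx$ and normalize so that $P_Cx=0$ and $\|x\|\le1$. Let $g\in F(\mathcal T)$. Since $T_\omega$ is a metric projection fixing $0$,

$$\|g\|^2+\|g-g\circ\sigma_q\|^2\le\|g\circ\sigma_q\|^2.$$

Integration shows that $g=g\circ\sigma_q$. Thus $g(\omega,r)\in C_{i(\sigma^j\omega)}$ for all $j$, and ergodicity gives $g\in C$ almost everywhere. It follows that $\|g-x\|^2\ge\|g\|^2+\|x\|^2$. Since $0\in F(\mathcal T)$, the minimizer satisfies $\int\rho_q\|\zeta^q\|^2=0$. Its invariance under $\sigma_q$ then gives $\zeta^q=0$, and Theorem 3.1 yields $u^*=0$. □

*Remark 1.* For $T_\omega=I$ and harmonic weights, Theorem 4.1 is the convergence theorem of Bourgain and Wierdl. Their maximal inequalities were used only to pass from bounded to unbounded $f-z$. The assumption $p>1$ cannot be replaced by $p=1$, since convergence already fails for $T_\omega=I$ along the squares [5] and along the primes [12].

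*Remark 2.* Stationarity cannot be omitted. If $T_j=\pm I$, the signs in (2) can be prescribed freely at $a_2,a_3,\dots$, and their means may diverge. Also, the limit need not be a common fixed point even when one exists. For $T_j=-I$ and the primes, (2) gives $u^*=x$, whereas the only fixed point is $0$.

*Remark 3.* Our proof uses (A1)–(A3), and not merely the convergence of the linear averages. We do not know whether every sequence along which Birkhoff's theorem holds for bounded functions has the corresponding property for W-mappings.
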